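# Exact instability rates for the differential characterization of multivariate Poisson and compound Poisson distributions

Claude

*Autonomous unpublished manuscript*

## Introduction

Counts with a common cause are often modelled by the multivariate Poisson distribution, and counts that arrive in clusters by a compound Poisson distribution. In both cases the probability generating function (pgf) has the form $e^{\lambda\Psi}$, and it is the only pgf $g$ that solves
$$D_jg:=\partial_jg-\lambda g\,\partial_j\Psi=0,\qquad j=1,\dots,d.$$

Baringhaus and Henze (1992) [6] based a goodness-of-fit test on this equation for the univariate Poisson law. Novoa-Muñoz (2018) [13] obtained the system for the bivariate and $d$-variate Poisson laws, and measured fit by the size of its empirical residual. Wang and Weiß (2026) [14] use the bivariate system in the form of a Stein identity.

Uniqueness of the solution gives consistency. To read the residual as a measure of fit one needs more: a small residual should force a small distance to the model. The best constant in such an inequality is the first *Stein factor* of compound Poisson approximation.

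For $d=1$, Barbour, Chen and Loh (1992) [2] bounded the Stein factors by an exponential in the expected number of jumps. They obtained much better bounds under a monotonicity condition on the jump rates. Other sufficient conditions are due to Barbour and Xia (1999) [5] and, for the Kolmogorov distance, to Barbour and Utev (1998) [3] and Daly (2017) [7]. Barbour (1988) [1] treated independent Poisson coordinates. Exponential growth was known to occur, but to our knowledge its rate had not been determined beyond special examples, even for $d=1$.

This text determines the rate for every compound Poisson law on $\mathbb N_0^d$ with finite mean. The results are as follows.

- Both Stein factors equal $e^{\lambda H_1+o(\lambda)}$. Here $H_1$ is the largest descent of $\operatorname{Re}\Psi$ that is needed to travel from a point of the unit polydisc to $(1,\dots,1)$. We also find the best rate $H_n$ attainable when the residual is supplemented by $n-1$ linear statistics (Theorem 2.1).
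- For the $d$-variate Poisson law of [13], every $H_n$ has a closed form (Theorem 3.2). There is a threshold in the dimension. The rates vanish for all parameters if $d\le3$, and for every $d\ge4$ there are parameters at which the characterization is exponentially unstable.
- In nondegenerate cases, finitely many values of the characteristic function remove the instability and restore the factor $\lambda^{-1/2}$. For the bivariate Poisson law none is needed, whatever the correlation (Theorem 4.2 and Corollary 4.3).

Several ideas come from elsewhere. Integration along contours in the unit disc is due to Barbour and Utev [3]. Depths of this kind govern the spectral gap of diffusions (Holley, Kusuoka and Stroock (1989) [10]) and the small eigenvalues of Witten Laplacians (Le Peutrec, Nier and Viterbo (2020) [12]). Here the approximate solutions must also be holomorphic, and we achieve this with a theorem of Hörmander (1965) [11]. The function studied in Section 3 is the energy of a ring of oscillators, whose twisted states are studied by DeVille (2012) [9] and by Delabays, Coletta and Jacquod (2016) [8].

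Section 1 contains definitions and preliminary results. Section 2 proves the general theorem, and Section 3 applies it to the $d$-variate Poisson law. Section 4 shows how stability is recovered. Section 5 gives numerical values, and Section 6 discusses extensions.

## 1. Previous results and definitions

### 1.1 Notation

- $\mathbb N_0=\{0,1,2,\dots\}$, $e_j$ is the $j$th unit vector, $\mathbf 1=(1,\dots,1)$ and $|x|=\sum_j|x_j|$.
- $\mathcal D=\{z\in\mathbb C^d:|z_j|\le1\ \forall j\}$ and $\mathcal T=\{z:|z_j|=1\ \forall j\}$.
- A summable sequence $(\mu_x)$ is identified with $\mu(z)=\sum_x\mu_xz^x$, and $\hat\mu(t)=\mu(e^{it_1},\dots,e^{it_d})$.
- $\|\mu\|=\sum_x|\mu_x|$. This norm is submultiplicative. For sequences on $\mathbb N_0^d$, $|\mu_x|\le\sup_{\mathcal D}|\mu|\le\|\mu\|$.
- $\langle f,\mu\rangle=\sum_xf(x)\mu_x$ and $\mu[B]=\sum_{x\in B}\mu_x$.
- $\mathcal M$ is the space of complex sequences on $\mathbb N_0^d$ with $\sum_x(1+|x|)|\mu_x|<\infty$ and $\mu(\mathbf 1)=0$.
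- $C$ denotes positive constants that do not depend on $\lambda\ge1$ or on $\mu$.

### 1.2 The distribution and its Stein factors

**Assumption 1.1.** $\nu$ is a nonzero finite measure on $\mathbb N_0^d\setminus\{0\}$, and $m=\sum_kk\nu_k$ is finite.

This is assumed throughout. Put
$$\Psi(z)=\sum_k\nu_k(z^k-1),\qquad V=\operatorname{Re}\Psi,\qquad \pi_\lambda=e^{\lambda\Psi}.$$
Thus $\pi_\lambda$ is the compound Poisson law with jump rates $\lambda\nu_k$, and $V\le0=V(\mathbf 1)$ on $\mathcal D$. Write $\|D\mu\|=\sum_j\|D_j\mu\|$. The statistic $W_{d,n}$ of [13, Section 6.2] is the sum of the squared empirical coefficients of the $D_jg$. We use their absolute values, which is the natural choice for total variation.

For bounded $f=(f_1,\dots,f_d):\mathbb N_0^d\to\mathbb R^d$, let
$$\mathcal Af(x)=\sum_j\Big\{x_jf_j(x-e_j)-\lambda\sum_kk_j\nu_kf_j(x+k-e_j)\Big\},$$
where terms with a zero coefficient are omitted. Then
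$$\langle\mathcal Af,\mu\rangle=\sum_j\langle f_j,D_j\mu\rangle.\tag{1}$$
Let $|f|_0=\sup_{j,x}|f_j(x)|$ and $|f|_1=\sup_{j,l,x}|f_j(x+e_l)-f_j(x)|$.

**Definition 1.2.** The *Stein factors* are
$$M_r(\lambda)=\sup_{B\subseteq\mathbb N_0^d}\inf\big\{|f|_r: f\text{ bounded},\ \mathcal Af=I_B-\pi_\lambda[B]\big\},\qquad r=0,1.$$
For $n\ge1$, the *$n$th stability constant* is
$$K_n(\lambda)=\inf_{\ell_1,\dots,\ell_{n-1}}\ \sup\Big\{\frac{\|\mu\|}{\|D\mu\|}:0\ne\mu\in\mathcal M,\ \ell_1(\mu)=\dots=\ell_{n-1}(\mu)=0\Big\},$$
where the $\ell_p$ range over all linear functionals on $\mathcal M$.

For $d=1$, the substitution $g(x)=-f(x-1)$ gives the Stein equation of [2]. Its bounded solution is unique on $x\ge1$, so $M_0$ and $M_1$ are the usual total variation factors.

**Definition 1.3.** For $z,z'\in\mathcal D$, let $b(z,z')=\sup_\gamma\min_\gamma V$, where $\gamma$ ranges over the paths in $\mathcal D$ from $z$ to $z'$. The points are *$h$-separated* if
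$$b(z,z')\le\min\{V(z),V(z')\}-h.$$
The *$n$th depth* $H_n$ is the supremum of the $h\ge0$ for which there are pairwise $h$-separated points $\zeta_0=\mathbf 1,\zeta_1,\dots,\zeta_n$.

In particular $H_1\ge H_2\ge\dots\ge0$, and
$$H_1=\max_{z\in\mathcal D}\{V(z)-b(z,\mathbf 1)\}.$$

### 1.3 Preliminary results

**Lemma 1.4.**

(a) $M_0=\sup\{\|\mu\|/(2\|D\mu\|):0\ne\mu\in\mathcal M\text{ real}\}$. Hence $M_1\le2M_0\le K_1$.

(b) If $\mu\in\mathcal M$ and $D_j\mu=\sum_l(z_l-1)\rho_{jl}$ for every $j$, then $\|\mu\|\le4M_1\sum_{j,l}\|\rho_{jl}\|$.

(c) If $\pi_\lambda$ has full support, $M_0$ is the smallest constant such that $d_{TV}(P,\pi_\lambda)\le M_0\|DP\|$ for all laws $P$ with finite mean.

**Proof.** The map $D$ is injective on $\mathcal M$, because $D\mu=0$ makes $\mu e^{-\lambda\Psi}$ constant. For real $\mu\in\mathcal M$ we have $\sup_B\mu[B]=\|\mu\|/2$, so (1) shows that the supremum $S$ in (a) is at most $M_0$.

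Conversely, the functional $D\mu\mapsto\mu[B]$ has norm at most $S$ on a subspace of $(\ell^1)^d$. By the Hahn–Banach theorem it is represented by some $f$ with $|f|_0\le S$. Taking $\mu=\delta_x-\pi_\lambda$ in (1) gives $\mathcal Af(x)=I_B(x)-\pi_\lambda[B]$. This proves (a).

Part (b) follows from (1), summation by parts and $\|\mu\|\le4\sup_B|\mu[B]|$.

For (c), finitely supported sequences are dense in $\mathcal M$ for the norm $\sum(1+|x|)|\mu_x|$, in which $D$ is continuous. If such a $\mu$ is real, $\pi_\lambda+\delta\mu$ is a probability law for small $\delta>0$. $\square$

**Lemma 1.5.**

(a) Suppose that $Z\subset\mathcal D$ has at most $n$ points, and that each $z\in\mathcal D$ satisfies $b(z,\zeta)\ge V(z)-h$ for some $\zeta\in Z$. Then $H_n\le h$.

(b) If $h>H_n$, there are a set $Z\ni\mathbf 1$ with at most $n$ points and a number $L$ with the following property. Each $z\in\mathcal D$ is joined to $Z$ by a polygonal path in $\mathcal D$, of length at most $L$, on which $V\ge V(z)-h$.

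**Proof.** (a) Among any $n+1$ points, two share the same $\zeta$. For these, $b(z,z')\ge\min\{V(z),V(z')\}-h$.

(b) The function $b$ is continuous, since $\mathcal D$ is convex and $V$ is uniformly continuous. Start with $\zeta_0=\mathbf 1$. Given $\zeta_0,\dots,\zeta_p$, let $\zeta_{p+1}$ maximize $V$ on the compact set
$$\{z:b(z,\zeta_q)\le V(z)-h\text{ for all }q\le p\},$$
if this set is not empty. The values $V(\zeta_p)$ do not increase, so the points are pairwise $h$-separated. Since $h>H_n$, at most $n$ points are chosen.

Each $z$ is then joined to one of them by a path with $\min V>V(z)-h$, which may be taken polygonal. After adding one segment, that path serves a whole neighbourhood of $z$. Compactness gives $L$. $\square$

For $R>1$, write $\Omega_R=\{z:|z_j|<R\ \forall j\}$.

**Lemma 1.6.** Let $1<R'<R$. If $F$ is smooth on $\Omega_R$ and $|\bar\partial F|\le\eta$, there is a holomorphic $G$ on $\Omega_R$ with $|G-F|\le C\eta$ on $\Omega_{R'}$. The constant depends only on $d$, $R$ and $R'$.

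**Proof.** Hörmander [11, Theorem 2.2.3] shows that on a bounded pseudoconvex domain, every $\bar\partial$-closed $(0,1)$-form $\omega\in L^2$ equals $\bar\partial v$ for some $v$ with $\|v\|_{L^2}\le C\|\omega\|_{L^2}$. Take $\omega=\bar\partial F$. Then $G=F-v$ is holomorphic, so $v$ is smooth.

Apply the Cauchy–Pompeiu formula on small discs centred at $z\in\Omega_{R'}$, and average over their directions and radii. This gives $|v(z)|\le C(\|v\|_{L^2}+\sup|\bar\partial v|)\le C\eta$. $\square$

## 2. Exponential rates

**Theorem 2.1.** Under Assumption 1.1, for every $d\ge1$ and $n\ge1$,
$$\lim_{\lambda\to\infty}\frac{\log M_0(\lambda)}{\lambda}=\lim_{\lambda\to\infty}\frac{\log M_1(\lambda)}{\lambda}=H_1,\qquad\lim_{\lambda\to\infty}\frac{\log K_n(\lambda)}{\lambda}=H_n.$$

**Proof.** By Lemma 1.4(a), it suffices to bound $K_n$ from above, and to bound $K_n$ and $M_1$ from below.

*Upper bound.* Fix $h>H_n$, and take $Z$ and $L$ from Lemma 1.5(b). Require $\mu\in\mathcal M$ to vanish on $Z\setminus\{\mathbf 1\}$, which imposes at most $n-1$ linear conditions. Integrate
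$$d(e^{-\lambda\Psi}\mu)=e^{-\lambda\Psi}\sum_jD_j\mu\,dz_j\tag{2}$$
along the path from $Z$ to $z$. This gives $|\mu(z)|\le Le^{\lambda h}\|D\mu\|$ on $\mathcal D$. Every coefficient $\mu_x$ obeys the same bound.

From $\partial_j\mu=D_j\mu+\lambda\mu\,\partial_j\Psi$ we get
$$\sum_x|x||\mu_x|\le\|D\mu\|+\lambda|m|\,\|\mu\|.$$
The points with $|x|>2\lambda|m|$ therefore contribute at most $\|\mu\|/2+C\|D\mu\|$ to $\|\mu\|$. There are $O(\lambda^d)$ other points, so $K_n\le C\lambda^de^{\lambda h}$.

*Lower bound when the depth is zero.* On a fixed $n$-dimensional space of polynomials in $\mathcal M$ we have $\|D\mu\|\le C\lambda\|\mu\|$. Hence $K_n\ge1/(C\lambda)$. Lemma 1.4(b) with $\mu=(z_1-1)^2$ gives $M_1\ge1/(C\lambda)$.

*Lower bound when $H_n>0$.* Fix $0<h<H_n$ and $0<\varepsilon<h/5$. Take pairwise $h$-separated points $\zeta_0=\mathbf 1,\zeta_1,\dots,\zeta_n$.

*Step 1: reduction to a polynomial.* Split $\nu$ into a finitely supported part and a part of mass at most $\varepsilon/2$. Correspondingly $\Psi=\Psi_0+\Psi_1$, with $|\Psi_1|\le\varepsilon$ on $\mathcal D$. Let $V_0=\operatorname{Re}\Psi_0$, and let $D^0_j$ be the operators associated with $\Psi_0$.

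Let $\Pi$ be the coordinatewise projection onto $\mathcal D$. Choose $R>1$ so that $|V_0(z)-V(\Pi z)|\le2\varepsilon$ on $\Omega_R$. By projecting paths, we see that for $p\ne q$ every path in $\Omega_R$ from $\zeta_p$ to $\zeta_q$ contains a point where
$$V_0\le\min\{V_0(\zeta_p),V_0(\zeta_q)\}-h+3\varepsilon.\tag{3}$$
Order the points so that $0=V_0(\zeta_0)\ge V_0(\zeta_1)\ge\dots\ge V_0(\zeta_n)$.

*Step 2: smooth approximate solutions.* For $1\le p\le n$, put $s_p=V_0(\zeta_p)-h+3\varepsilon$. Let $O_p$ be the component of $\{z\in\Omega_R:V_0>s_p\}$ that contains $\zeta_p$. By (3), every $\zeta_q$ with $q<p$ lies in a different component.

Take a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\varepsilon/2]$ and $1$ on $[\varepsilon,\infty)$. Define
$$\chi_p=I_{O_p}\,\vartheta(V_0-s_p),\qquad F_p=\chi_p\,e^{\lambda(\Psi_0-\Psi_0(\zeta_p))}.$$
The function $\chi_p$ is smooth on $\Omega_R$ and does not depend on $\lambda$. Its gradient is bounded, and is supported where $V_0\le s_p+\varepsilon$. With $\eta=e^{-\lambda(h-4\varepsilon)}$, it follows that
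$$|\bar\partial F_p|+\sum_j|D_j^0F_p|\le C\eta.$$
Moreover $F_p$ vanishes on a fixed neighbourhood of each $\zeta_q$ with $q<p$. We also have $F_p(\zeta_p)=1$, and $|F_p(\zeta_q)|\le1$ for $q>p$.

*Step 3: holomorphic correction.* Fix $1<R''<R'<R$. Lemma 1.6 gives holomorphic $G_p$ with
$$|G_p-F_p|\le C\eta\quad\text{on }\Omega_{R'}.\tag{4}$$
Since $F_p=0$ near $\mathbf 1$, the second-degree Taylor polynomial of $G_p$ at $\mathbf 1$ has coefficients $O(\eta)$. Subtract it from $G_p$. Then (4) still holds, and $G_p$ vanishes to third order at $\mathbf 1$.

The holomorphic function
$$D_j^0G_p=D_j^0F_p+\partial_j(G_p-F_p)-\lambda(G_p-F_p)\,\partial_j\Psi_0$$
equals its average against a fixed smooth radial kernel of small support. Integrating by parts in the middle term and using (4), we obtain $|D_j^0G_p|\le C\lambda\eta$ on $\Omega_{R''}$. By Cauchy's inequalities,
$$\sum_x|x|\,|(D_j^0G_p)_x|\le C\lambda\eta.$$
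Now $D_j^0G_p(\mathbf 1)=0$. Also $z^x-1=\sum_l(z_l-1)Q_l(z)$ for polynomials with $\sum_l\|Q_l\|=|x|$. Therefore
$$D_j^0G_p=\sum_l(z_l-1)\rho_{pjl},\qquad\sum_{j,l}\|\rho_{pjl}\|\le C\lambda\eta.\tag{5}$$

*Step 4: conclusion.* For $\alpha\in\mathbb C^n$, let $\mu=e^{\lambda\Psi_1}\sum_p\alpha_pG_p\in\mathcal M$. Then
$$D_j\mu=e^{\lambda\Psi_1}\sum_p\alpha_pD_j^0G_p,$$
and $\|e^{\lambda\Psi_1}\|=1$ because this factor is a pgf. By (5), $D_j\mu=\sum_l(z_l-1)\rho_{jl}$ with $\sum\|\rho_{jl}\|\le C\lambda\eta|\alpha|$. In particular $\|D\mu\|\le C\lambda\eta|\alpha|$.

The matrix $(F_p(\zeta_q))_{p,q=1}^n$ is triangular, with unit diagonal and entries of modulus at most one. Its inverse is therefore bounded uniformly in $\lambda$. By (4), the same holds for $(G_p(\zeta_q))$ when $\lambda$ is large. Thus
$$\|\mu\|\ge\max_q|\mu(\zeta_q)|\ge C^{-1}e^{-\lambda\varepsilon}|\alpha|.$$
Any $n-1$ linear conditions are met by some $\alpha\ne0$, so $K_n\ge(C\lambda)^{-1}e^{\lambda(h-5\varepsilon)}$. For $n=1$, Lemma 1.4(b) gives the same bound for $M_1$. Let $\varepsilon\downarrow0$ and $h\uparrow H_n$. $\square$

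**Remark 2.2.** For the Hermite law, where $d=1$ and $\nu$ is supported on $\{1,2\}$ with $\nu_2>0$,
$$H_1=\frac{(2\nu_2-\nu_1)_+^2}{4\nu_2}.$$
Indeed, on the circle $V$ is a convex function of $\operatorname{Re}z$, so its only possible local maxima on the disc are $\pm1$. If $\nu_1\ge2\nu_2$, then $V$ increases along $[-1,1]$. Otherwise every path from $-1$ to $1$ meets the line $\operatorname{Re}z=-\nu_1/(2\nu_2)$. On that line $V$ is largest at the real point, so the real segment is an optimal path. The general bound of [2] has exponent $\nu_1+\nu_2$.

## 3. The $d$-variate Poisson distribution

**Lemma 3.1.** Suppose that $\nu$ is supported on $\{0,1\}^d$.

(a) Each point of $\mathcal D$ is joined to $\mathcal T$ by a path along which $V$ does not decrease.

(b) For $z,z'\in\mathcal T$, the value $b(z,z')$ is unchanged if only paths in $\mathcal T$ are allowed.

**Proof.** The function $V$ is real-affine in each coordinate separately. Moving the coordinates to the circle one at a time proves (a).

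For (b), let $X_l$ be the set of $z\in\mathcal D$ with $|z_1|=\dots=|z_l|=1$ and $V(z)\ge s$. Deleting coordinate $l$ maps $X_{l-1}$ and $X_l$ onto the same compact set. The fibres are, respectively, convex sets and arcs (possibly whole circles). A continuous surjection between compact metric spaces with connected fibres induces a bijection of components. Hence the inclusions $X_d\subset\dots\subset X_0$ induce bijections of components.

In both $\mathcal D$ and $\mathcal T$, a connected subset of $\{V\ge s\}$ lies in one path component of $\{V>s-\varepsilon\}$ for each $\varepsilon>0$. This proves (b). $\square$

Now let $d\ge2$ and
$$\nu=\sum_{j=1}^da_j\delta_{e_j}+c\,\delta_{\mathbf 1},\qquad a_j,c>0.$$
This is the $d$-variate Poisson law of [13], with $\theta_j=\lambda(a_j+c)$ and $\theta_{d+1}=\lambda c$. Let $w_0\le w_1\le\dots\le w_d$ be the numbers $a_1,\dots,a_d,c$ in increasing order, and put
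$$\Phi(s)=s+\sum_{j=1}^d\arcsin\Big(\frac{w_0}{w_j}\sin s\Big),\qquad0\le s\le\pi.$$

**Theorem 3.2.** For every $q\ge1$,
$$H_{2q-1}=H_{2q}=h_q:=w_0\int_{\pi/2}^{\pi}\min\big\{(\Phi(s)-2\pi q)_+,\ 2s-\pi\big\}\,|\cos s|\,ds.$$
In particular, the Stein factors grow exponentially if and only if $\max\Phi>2\pi$.

**Proof.** Introduce one more angle, equal to minus the sum of the $d$ angles on $\mathcal T$, and relabel. Up to an additive constant, $V$ on $\mathcal T$ becomes
$$U(t)=\sum_{j=0}^dw_j\cos t_j\quad\text{on}\quad\Big\{t\in(\mathbb R/2\pi\mathbb Z)^{d+1}:\sum_jt_j\equiv0\Big\}.$$
By Lemma 3.1 we may work on this torus.

*Step 1: candidate points.* Let $t(s)$ have coordinates $t_0=s$ and $t_j=\arcsin((w_0/w_j)\sin s)$, whose sum is $\Phi(s)$. Put $u(s)=\sum_jw_j\cos t_j(s)$. Then
$$u'(s)=-w_0\sin s\;\Phi'(s)\qquad(s\ne\pi/2).\tag{6}$$

The function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi(\pi)=\pi$. It is strictly increasing on $[0,\pi/2]$ and analytic on $(\pi/2,\pi)$. So if $2\pi\le2\pi q\le\max\Phi$, the equation $\Phi=2\pi q$ has exactly the solutions $s_q^-\le s_q^+$, which coincide only when $2\pi q=\max\Phi$.

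Put $s_0^-=0$. For $0\le2\pi q<\max\Phi$, define $\tau_q=t(s_q^-)$ and $\tau_{-q}=-\tau_q$. By (6), both $u(s_q^-)$ and $u(s_q^+)$ decrease with $q$. Integration by parts gives
$$u(s_q^-)-u(s_q^+)=-w_0\int_0^\pi(\Phi(s)-2\pi q)_+\cos s\,ds=h_q,$$
where the last equality uses $\Phi(s)-\Phi(\pi-s)=2s-\pi$. The formula for $h_q$ shows that it does not increase with $q$, and that it is positive exactly when $\max\Phi>2\pi q$.

*Step 2: a path.* Let $2\pi\le2\pi q\le\max\Phi$. For $s_q^-\le s\le2\pi+s_{q-1}^-$, define $J(s)\in[0,w_0]$ by
$$s+\sum_{j\ge1}\arcsin(J(s)/w_j)=2\pi q.$$
The points with $t_0=s$ and $t_j=\arcsin(J(s)/w_j)$ form a path from $t(s_q^-)$ to $\tau_{q-1}$. Along it,
$$dU/ds=J(s)-w_0\sin s.$$
For $s\le\pi$ this has the sign of $2\pi q-\Phi(s)$. It is positive on $(\pi,2\pi)$, and for $s\ge2\pi$ it has the sign of $2\pi(q-1)-\Phi(s-2\pi)\ge0$.

So $U$ decreases until $s=s_q^+$ and then increases. Two facts follow. First, $t(s_q^+)$ is not a local maximum. Second, by concatenating these paths,
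$$b(\tau_{\pm q},\tau_0)\ge U(\tau_q)-h_q\qquad(2\pi\le2\pi q<\max\Phi).\tag{7}$$

*Step 3: a barrier.* Let $2\pi\le2\pi q<\max\Phi$, so that $s_q^+>\pi/2$. Put
$$J=w_0\sin s_q^+,\qquad\alpha_j=\arcsin(J/w_j)\in(0,\pi/2),\qquad\phi_j(y)=w_j\cos y+Jy.$$
On $(-\infty,\pi-\alpha_j]$, the function $\phi_j$ is largest at $\alpha_j$. Furthermore
$$\delta_j:=\phi_j(\alpha_j)-\phi_j(\pi-\alpha_j)=\int_0^\pi(w_j\sin y-J)_+\,dy\ge\delta_0.$$

Take a path from $\tau_q$ to $\tau_{q'}$ with $q'<q$, and lift it to $\mathbb R^{d+1}$. The sum of its coordinates stays equal to $2\pi q$. Initially $t_j<\pi-\alpha_j$ for every $j$. At the end some coordinate exceeds $\pi$, because the coordinates of $\tau_{q'}$ lie in $(-\pi,\pi)$ and sum to $2\pi q'$.

At the first time when some $t_l$ equals $\pi-\alpha_l$,
$$U=\sum_j\phi_j(t_j)-2\pi qJ\le\sum_j\phi_j(\alpha_j)-\delta_0-2\pi qJ=u(s_q^+).$$
The last equality holds because $t(s_q^+)=(\pi-\alpha_0,\alpha_1,\dots,\alpha_d)$. Hence
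$$b(\tau_q,\tau_{q'})\le U(\tau_q)-h_q\qquad(q'<q).\tag{8}$$

*Step 4: every local maximum is one of the $\tau_{\pm q}$.* At a local maximum, all the $w_j\sin t_j$ have a common value $J$. By symmetry we may assume $J\ge0$ and $t_j\in[0,\pi]$. Varying two coordinates in opposite directions shows that
$$w_j\cos t_j+w_l\cos t_l\ge0\qquad(j\ne l).$$
Since $|w_j\cos t_j|=(w_j^2-J^2)^{1/2}$, at most one angle exceeds $\pi/2$, and it belongs to a smallest weight. If there is such an angle, label it $0$. The point is then $t(s)$ for some $s$ with $\Phi(s)\in2\pi\mathbb N_0$, and Step 2 excludes $s=s_q^+$.

A relabelling can be needed only if $w_0=w_1$ and $s>\pi/2$. In that case $\Phi$ does not increase on $[\pi/2,\pi]$, so $s=s_q^+$, which has been excluded. This proves the claim.

*Step 5: conclusion.* Suppose $h_q>0$. By (8), symmetry and the monotonicity in Step 1, the $2q+1$ points $\tau_{q'}$ with $|q'|\le q$ are pairwise $h_q$-separated. Thus $H_{2q}\ge h_q$. This inequality is trivial if $h_q=0$.

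Conversely, fix $t$ and $\varepsilon>0$. On the component of $\{U>U(t)-\varepsilon\}$ that contains $t$, the maximum of $U$ is attained at some $\tau_{q'}$, by Step 4. If $|q'|\ge q$, then (7) gives $b(\tau_{q'},\tau_0)\ge U(t)-h_q$.

So Lemma 1.5(a) applies with $Z=\{\tau_{q'}:|q'|<q\}$ and $h=\max\{h_q,\varepsilon\}$. Letting $\varepsilon\downarrow0$ gives $H_{2q-1}\le h_q$. $\square$

**Corollary 3.3.**

(a) If $d\le3$, then $H_1=0$ for all values of the parameters.

(b) If $a_1=\dots=a_d=c=1$, exactly $2\lfloor d/4\rfloor$ depths are positive, and
$$H_{2q-1}=H_{2q}=(d+1)\cos\frac{2\pi q}{d+1}-(d-1)\cos\frac{(2q-1)\pi}{d-1},\qquad1\le q\le d/4.$$

(c) Let $0<h<H_1$. For all large $\lambda$ there is a law $P\ne\pi_\lambda$, with the same means and covariances as $\pi_\lambda$, such that
$$\|DP\|\le e^{-\lambda h}\,d_{TV}(P,\pi_\lambda).$$

**Proof.** We have $\Phi(s)\le s+d\min\{s,\pi-s\}\le(d+1)\pi/2$, which gives (a).

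For equal rates the first inequality is an equality. Hence $s_q^-=2\pi q/(d+1)$ and $\pi-s_q^+=(2q-1)\pi/(d-1)$, and (b) follows from $h_q=u(s_q^-)-u(s_q^+)$.

For (c), take $\Psi_1=0$ in the proof of Theorem 2.1, with $h$ replaced by a larger number below $H_1$. Use whichever of the real and imaginary parts of the coefficient sequence of $G_1$ has the larger norm. Its moments of order at most two vanish. Truncate it, and restore these moments by a correction on $\{|x|\le2\}$, which tends to zero as the truncation recedes. Add a small multiple of the result to $\pi_\lambda$. $\square$

Since the laws in (c) have the correct means and covariances, estimating $\theta$ by moments does not remove the instability.

## 4. Recovering stability

In this section we assume that $\sum_k|k|^2\nu_k<\infty$ and that the support of $\nu$ generates the group $\mathbb Z^d$. For $t\in(\mathbb R/2\pi\mathbb Z)^d$, put
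$$U(t)=V(e^{it}),\qquad\Gamma(t)=\sum_kk\,\nu_ke^{ik\cdot t}\in\mathbb C^d.$$
Then $\nabla U=-\operatorname{Im}\Gamma$ and $\Gamma(0)=m$. The origin is a nondegenerate maximum of $U$.

**Proposition 4.1.** Let $S\subset\mathbb R^d$ be closed, with $m\in S$. Suppose that every point of $Z=\{t:\Gamma(t)\in S\}$ is a nondegenerate critical point of $U$, and let $Z_+$ be the set of local maxima among them. Then, for large $\lambda$ and all $\mu\in\mathcal M$,
$$\|\mu\|\le C\Big(\lambda^{-1/2}\|D\mu\|+\sum_{t\in Z_+}|\hat\mu(t)|+\tau\Big),\qquad\tau=\sum_{x\notin\lambda S}|\mu_x|.$$

**Proof.** We work with sequences on $\mathbb Z^d$, identified with their Fourier series. Put $T_j=z_jD_j$. Then $T_j\mu$ is the sequence $(x_j\mu_x)$ minus $\lambda\Gamma_j\mu$, and $\|T_j\mu\|=\|D_j\mu\|$.

*Step 1: a local inequality.* A *bump of width $r\le1$ at $t_1$* is a function $\chi(t)=\beta((t-t_1)/r)$, where $\beta$ is smooth and supported in the unit ball. Its coefficients satisfy $|\chi_x|\le Cr^d(1+r|x|)^{-d-2}$, with $C$ depending only on $d$ and the $C^{d+2}$ norm of $\beta$. Hence
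$$\|\chi\|\le C,\qquad\sum_x|x||\chi_x|\le C/r.$$

Let $v=\chi\mu$. Multiplying by a fixed bump of width $2r$ that equals one on the support of $\chi$, we get $\|(z_l-e^{it_{1l}})v\|\le C_dr\|v\|$. Telescoping then gives
$$\sum_j\|(\Gamma_j-\Gamma_j(t_1))v\|\le C_0r\|v\|,$$
where $C_0$ depends only on $d$ and $\nu$. Since $T_jv=\chi T_j\mu-i(\partial\chi/\partial t_j)\mu$, we conclude that
$$\sum_x|x-\lambda\Gamma(t_1)|\,|v_x|\le C_0\lambda r\|v\|+C\big(\|D\mu\|+r^{-1}\|\mu\|\big).\tag{9}$$

*Step 2: a partition of unity.* The set $Z$ is finite. Choose $r_0$ so small that the balls of radius $2r_0$ about its points are disjoint, and that $|\nabla U(t)|\ge|t-t_0|/C$ on the ball about each $t_0\in Z$.

Let $r_l=2^{-l}r_0$. For a large constant $A$, to be fixed later, choose $N$ with $A\le r_N\sqrt\lambda<2A$. Take a smooth $\omega$ that equals one on the ball of radius $1/2$ and is supported in the unit ball. For each $t_0\in Z$, put $\omega_l(t)=\omega((t-t_0)/r_l)$. Then
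$$\omega_0=\omega_N+\sum_{l<N}(\omega_l-\omega_{l+1}).$$
We estimate separately the part outside all the $\omega_0$, the annuli, and the central terms.

*Step 3: the outer part.* On the support of this part, $\Gamma$ stays at a distance at least $2c_1>0$ from $S$. Split the part into finitely many bumps centred in its support, of a fixed width $r\le c_1/(2C_0)$.

For each bump, the points $x$ farther than $c_1\lambda$ from $\lambda S$ contribute at most $C(\tau+\|\mu\|/\lambda)$ to $\|v\|$. At all other points, $|x-\lambda\Gamma(t_1)|\ge c_1\lambda$. So (9) gives
$$\|v\|\le C\big(\tau+\lambda^{-1}\|D\mu\|+\lambda^{-1}\|\mu\|\big).$$

*Step 4: the annuli.* Split $\omega_l-\omega_{l+1}$ into a fixed number of bumps of width $\delta r_l$, centred in its support, using the same profiles for every $l$. At each centre $t_1$ and for every $x$,
$$|x-\lambda\Gamma(t_1)|\ge\lambda|\nabla U(t_1)|\ge\lambda r_l/C.$$
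For a small fixed $\delta$, (9) therefore gives
$$\|v\|\le C\Big(\frac{\|D\mu\|}{\lambda r_l}+\frac{\|\mu\|}{\lambda r_l^2}\Big).$$
The sum over $l<N$ is at most $C(\lambda^{-1/2}\|D\mu\|+A^{-2}\|\mu\|)$, with $C$ independent of $A$.

*Step 5: the centres.* Let $v=\omega_N\mu$ and $Q\ge1$. By (9), the points with $|x-\lambda\Gamma(t_0)|>Q\sqrt\lambda$ contribute at most $C(A\|\mu\|+\lambda^{-1/2}\|D\mu\|)/Q$ to $\|v\|$.

There are $O((Q\sqrt\lambda)^d)$ other points. At each of them $|v_x|\le Cr_N^d\sigma$, where $\sigma$ is the supremum of $|\hat\mu|$ on the ball of radius $r_N$ about $t_0$. Together they contribute at most $C(AQ)^d\sigma$.

If $t_0\in Z_+$, the oscillation of $\lambda U$ on this ball is $O(A^2)$. Integrating (2) from $t_0$ gives
$$\sigma\le C_A\big(|\hat\mu(t_0)|+\lambda^{-1/2}\|D\mu\|\big).$$

If $t_0\notin Z_+$, the Hessian of $U$ at $t_0$ has a positive eigenvalue. We may assume that $r_0$ was chosen so that, for some unit vector $\xi$, $\partial_\xi^2U\ge2c_2>0$ on the ball of radius $2r_0$. Given $t$, choose the sign of $\xi$ so that $\partial_\xi U(t)\ge0$. Then $U(t+s\xi)\ge U(t)+c_2s^2$ for $0\le s\le r_0$. Integrating (2) along this segment gives
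$$\sigma\le e^{-c_2\lambda r_0^2}\|\mu\|+C\lambda^{-1/2}\|D\mu\|.$$

Add up Steps 3 to 5. Choose first $A$, then $Q$, and then $\lambda$ large, so that the total coefficient of $\|\mu\|$ is below $1/2$. $\square$

**Theorem 4.2.** The following hold for large $\lambda$ and every law $P$ on $\mathbb N_0^d$ with finite mean.

(a) Suppose that every $t$ with $\Gamma(t)\in[0,\infty)^d$ is a nondegenerate critical point of $U$. Let $Z_*$ be the set of nonzero local maxima among these points. Then
$$d_{TV}(P,\pi_\lambda)\le C\Big(\lambda^{-1/2}\|DP\|+\sum_{t\in Z_*}|\hat P(t)-\hat\pi_\lambda(t)|\Big).$$
If $Z_*$ is empty, $M_0(\lambda)$ has exact order $\lambda^{-1/2}$.

(b) Without that hypothesis, there is $\kappa>0$ such that
$$d_{TV}(P,\pi_\lambda)\le C\Big(\lambda^{-1/2}\|DP\|+\pi_\lambda\big[\{x:|x-\lambda m|>\kappa\lambda\}\big]\Big).$$

**Proof.** Let $\mu=P-\pi_\lambda$, so that $D\mu=DP$.

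(a) Apply Proposition 4.1 with $S=[0,\infty)^d$, for which $\tau=0$. If $Z_*$ is empty, that proposition and Lemma 1.4(a) give $M_0\le C\lambda^{-1/2}$. For the reverse inequality take $\mu'=(z_1-1)\pi_\lambda$. It satisfies $\|D\mu'\|=1$ and $\|\mu'\|\ge|\hat\mu'(\lambda^{-1/2}e_1)|\ge\lambda^{-1/2}/C$.

(b) Near the origin, $\operatorname{Im}\Gamma(t)\ne0$ for $t\ne0$. Away from the origin,
$$\sum_j(m_j-\operatorname{Re}\Gamma_j(t))=\sum_k|k|\nu_k(1-\cos k\cdot t)$$
is bounded below by a positive constant. So for small $\kappa$, Proposition 4.1 applies to $S=\{y:\max_j|y_j-m_j|\le2\kappa\}$ with $Z=\{0\}$.

It remains to bound $\tau$. Take a Lipschitz $\phi:\mathbb R\to[0,1]$ that equals $0$ on $[-\kappa,\kappa]$ and $1$ outside $[-2\kappa,2\kappa]$. With $y=x_j/\lambda-m_j$, put $\phi_j(x)=\phi(y)$ and $f(x)=\phi(y)/y$. The function $f$ is bounded, and $|f(x+k)-f(x)|\le C|k|/\lambda$. Hence
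$$\langle f,T_j\mu\rangle=\lambda\langle\phi_j,\mu\rangle+O(\|\mu\|).$$
Because $|\mu_x|\le\mu_x+2(\pi_\lambda)_x$,
$$\tau\le\sum_j\big(\langle\phi_j,\mu\rangle+2\langle\phi_j,\pi_\lambda\rangle\big)\le\frac C\lambda(\|D\mu\|+\|\mu\|)+2d\,\pi_\lambda\big[\{|x-\lambda m|>\kappa\lambda\}\big].$$
For large $\lambda$ the term in $\|\mu\|$ is absorbed. $\square$

Part (b) is a multivariate counterpart of the truncation bounds of Barbour and Utev (1999) [4]. For the $d$-variate Poisson law its last term is exponentially small. The laws in Corollary 3.3(c) are therefore necessarily exponentially close to the model.

**Corollary 4.3.**

(a) For the bivariate Poisson law with any $a_1,a_2,c>0$, the best constant in $d_{TV}(P,\pi_\lambda)\le M_0\|DP\|$ has exact order $\lambda^{-1/2}$.

(b) If $a_1=\dots=a_d=c=1$ and $d\not\equiv3\pmod4$, Theorem 4.2(a) holds with
$$Z_*=\Big\{\pm\frac{2\pi q}{d+1}\mathbf 1:1\le q\le d/4\Big\}.$$
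No smaller number of linear statistics removes the exponential growth.

**Proof.** (a) Put $t_0=-t_1-t_2$. At a critical point, $a_1\sin t_1=a_2\sin t_2=c\sin t_0=J$, and $\Gamma_j=a_j\cos t_j+c\cos t_0$.

If $J>0$, the three angles lie in $(0,\pi)$ and sum to $2\pi$. Then $\Gamma_1=-J\sin t_2/(\sin t_0\sin t_1)<0$. The case $J<0$ is symmetric.

If $J=0$, the only nonzero point that can have $\Gamma\in[0,\infty)^2$ is $(\pi,\pi)$, and this requires $c\ge\max\{a_1,a_2\}$. The Hessian there has determinant $a_1a_2-c(a_1+a_2)<0$. So the point is a nondegenerate saddle, and $Z_*$ is empty.

(b) At a critical point, $p$ of the $d+1$ angles equal $\pi-s$ and the others equal $s$, for some $|s|\le\pi/2$. The Hessian is $-\sum\xi_j^2\cos t_j$, restricted to $\sum\xi_j=0$. It is degenerate only if $\cos s=0$ or $2p=d+1$. Since the angles sum to a multiple of $2\pi$, either case forces $4\mid d+1$.

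The local maxima were found in the proof of Theorem 3.2, and $\Gamma$ has positive coordinates at each of them. The last assertion follows from Theorem 2.1 and Corollary 3.3(b). $\square$

## 5. Numerical values

The table evaluates Corollary 3.3(b). The model has marginal means $2\lambda$ and all correlations equal to $1/2$.

| $d$ | 2, 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $H_1=H_2$ | 0 | 0.045 | 0.172 | 0.319 | 0.588 | 0.797 | 1.326 |
| $H_3=H_4$ | 0 | 0 | 0 | 0 | 0.005 | 0.070 | 0.641 |
| Number of positive depths | 0 | 2 | 2 | 2 | 4 | 4 | 10 |

As $d\to\infty$, $H_1$ tends to $2$.

## 6. Extensions

The threshold $d=4$ belongs to the model with one common shock. With pairwise shocks, instability already occurs for $d=3$. For $\nu=\sum_{j<l}\delta_{e_j+e_l}$, the function $V$ attains its maximum only at $\pm\mathbf 1$, so $H_1>0$. A perturbation of $V$ changes $H_1$ by at most twice its supremum norm. Hence $H_1$ stays positive when small individual rates are added.

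Two questions are left open. When $H_1>0$, we have not determined the subexponential factor in front of $e^{\lambda H_1}$. Also, our limits keep the jump distribution fixed, and the constants in Section 4 are not claimed to be uniform as it degenerates.
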